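# Exact Error Exponents for One- and Two-Sample Tests with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one- and two-sample tests that read their data once, in batches, and carry one of $S$ states from each batch to the next. Update rules may be randomized and time-varying. We characterize exactly the type II error exponents that one such test can attain against all alternatives at once. The characterization assumes a finite alphabet, nominal and alternative distributions of full support, a type I level that is not exponentially small, and growing batch length and $S$. In the two-sample case, the null allows the common distribution to change between batches. The optimal tests share time among counters driven by a rounded empirical divergence. Unlike in Hoeffding's theorem, no test is optimal against every alternative. For a known pair of Bernoulli distributions, we also find the exact exponent when the samples are read one at a time.

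## 1 Introduction

The one-sample problem asks whether data follow a known distribution $P$. The two-sample problem asks whether two sequences, with unknown distributions $P$ and $Q$, satisfy $P=Q$. In both, we want the type II error to decay as fast as possible under a constraint on the type I error.

Hoeffding [1] showed that thresholding the empirical divergence is optimal in the one-sample problem against every alternative $Q$, with exponent $D(P\|Q)$. Zhu et al. [2] found the two-sample exponent. Grootveld, Chen and Gandikota [3] attained it with a Hoeffding-type test, expressed it as a Rényi divergence, and proved a strong converse. Related tests are analyzed in [4, 5]. None of these works limits the memory of the test.

Testing with finite memory goes back to Cover [6]. Hellman and Cover [7] found the limiting error of time-invariant machines, and [8] describes the structure of optimal time-varying ones. A time-varying machine is the same as a tandem network of sensors. For one-bit tandems, Tay, Tsitsiklis and Win [9] proved that the Bayesian error decays subexponentially. Lower bounds on the number of states are known for the coin problem [10] and for Gaussian testing [11]. The survey [12], which concentrates on time-invariant machines, reports no nontrivial problem whose sample–memory curve is completely known. We know of no earlier exact formula for the Stein exponent as a function of memory.

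In this work we give such formulas. Suppose that $K$ batches of $b$ samples are tested at level $\epsilon$ with $S$ states. The relevant measure of memory is $s=bS/\ln(K/\epsilon)$. Under the assumptions of Section 2, we prove the following.

- For $b\to\infty$ and any finite alphabet, we determine every attainable exponent function at each $s\in(0,\infty)$. This covers the one-sample problem, and the two-sample problem with a batch-dependent null.
- In the same setting, every test attains only a vanishing fraction of the optimal exponent as the alternative approaches the null. Thus the uniform optimality of [1, 3] fails at every finite $s$.
- For $b=1$ and known Bernoulli distributions, we determine the optimal exponent at each $s$. We also show that the minimax error with $N$ samples is $\exp\{-(1+o(1))\sqrt{\Gamma NS}\}$ for $\ln\ln N\ll S\ll N$, with an explicit $\Gamma$.

Our tests are built from Page's CUSUM rule [13] and the statistics of [1, 4]. The converses follow the quantiles of the acceptance probability through time, under the null conditioned on acceptance. They are similar in spirit to the length–width bound of Moore and Shannon [14].

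## 2 Problem Formulation

### 2.1 Notation and Preliminaries

Logarithms are natural, and the alphabet is $[d]$. We write $\mathrm{kl}(x\|q)$ for the divergence between Bernoulli distributions. For a bounded $g\ge0$ on $[0,\infty)$, $\operatorname{cav}g$ is its least concave majorant, which is nondecreasing.

The data are independent batches $Z_1,\dots,Z_K$ of $b$ samples each, and $N=bK$. An *$S$-state test* computes
$$M_0=1,\qquad M_t=f_t(M_{t-1},Z_t,\omega)\in[S],$$
and decides from $(M_K,\omega)$. Here $\omega$ is an independent random seed. The seed, the clock and the computation within a batch are free. We write $\alpha$ for the largest type I error over the null, and $\beta(\theta)$ for the type II error at an alternative $\theta$.

Limits are taken as $K\to\infty$, and $b,S,\epsilon$ may depend on $K$. Put $\Lambda=\ln(K/\epsilon)$. Except in Theorem 6, we assume
$$\epsilon\le\epsilon_0<1,\qquad \Lambda=o(N),\qquad S\to\infty,\qquad \frac{bS}{\Lambda}\to s\in(0,\infty).\tag{1}$$
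A function $E\ge0$ is *attainable* if one sequence of $S$-state tests has $\alpha\le\epsilon$ for large $K$ and
$$\liminf_{K\to\infty}-\frac1N\ln\beta(\theta)\ge E(\theta)\quad\text{for every }\theta .$$

### 2.2 One-Sample Problem

Under the null, all samples have a known distribution $P$. An alternative is $\theta=Q\ne P$. Both distributions have full support. For a distribution $\tau$, put
$$T(\tau)=D(\tau\|P),\qquad D_\theta(\tau)=D(\tau\|Q).$$

### 2.3 Two-Sample Problem

Each batch has $n$ samples from the first source and $m$ from the second, where $b=n+m$ and $n/b\to w\in(0,1)$. Under the null, all samples in batch $t$ have a common distribution $F_t$, and **the sequence $F_1,\dots,F_K$ is arbitrary**. This is the usual allowance for batch effects, and it makes the null larger than in [3].

An alternative is a pair $\theta=(P,Q)$ of distinct distributions of full support, the same in every batch. For $\tau=(A,B)$, put
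$$T(\tau)=\min_F\{wD(A\|F)+(1-w)D(B\|F)\},$$
$$D_\theta(\tau)=wD(A\|P)+(1-w)D(B\|Q).$$

In both problems, $T(Z)$ denotes $T$ at the type of the batch $Z$. Hoeffding's trade-off function is
$$H_\theta(r)=\min\{D_\theta(\tau):T(\tau)\le r\},\qquad r\ge0 .$$
The functions $T$ and $D_\theta$ are continuous and convex on a compact set. Hence $H_\theta$ is continuous, convex and nonincreasing. It vanishes exactly for $r\ge T(\theta)$. Its value at zero is the unconstrained optimal exponent, namely $D(P\|Q)$ or $(1-w)D_w(P\|Q)$ [1, 3].

## 3 Results

### 3.1 One- and Two-Sample Tests on Batches

Fix a step $\lambda>0$ and an offset $u\in[0,1]$. Give each batch the integer score
$$k(Z)=\left\lfloor \frac{T(Z)}{\lambda}+1-u\right\rfloor.\tag{2}$$
Add the scores in a counter that is drained at a rate slightly above $1-u$ per batch, and reject if the counter overflows. This takes about $\Lambda/(b\lambda)$ states. The resulting exponent is
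$$G_\theta(\lambda,u)=u\,H_\theta(u\lambda)+(1-u)\,H_\theta\big((1+u)\lambda\big).$$
With $\Gamma_\theta=\max_r rH_\theta(r)$, we have
$$H_\theta(\lambda)\le G_\theta(\lambda,u)\le\min\{H_\theta(0),\,2\Gamma_\theta/\lambda\},\tag{3}$$
where the first inequality is Jensen's. Setting $G_\theta(\infty,u)=0$ makes $G_\theta$ bounded and continuous on $(0,\infty]\times[0,1]$. Let $\mathcal M_s$ be the set of probability measures $\mu$ on this space with $\int\lambda^{-1}d\mu\le s$.

The next four statements concern either of the problems in Sections 2.2 and 2.3.

**Theorem 1 (Achievability).** *Assume (1) and $b\to\infty$. For every $\mu\in\mathcal M_s$, the function $\theta\mapsto\int G_\theta\,d\mu$ is attained by deterministic tests.*

The proof is in Appendix B.

**Theorem 2 (Converse).** *Assume (1) and $b\to\infty$. If $E$ is attainable, then there is a single $\mu\in\mathcal M_s$ such that*
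$$E(\theta)\le\int G_\theta\,d\mu\quad\text{for every }\theta .$$

The proof is in Appendix C. Together, the two theorems describe the whole attainable region.

**Corollary 3 (Optimal exponent and strong converse).** *Assume (1) and $b\to\infty$. The optimal exponent at a given $\theta$ is*
$$E^*_\theta(s)=(\operatorname{cav}g_\theta)(s),\qquad g_\theta(\sigma)=\max_{0\le u\le1}G_\theta(1/\sigma,u).$$
*If $bS/\ln K\to s$, then any $S$-state tests with $\liminf-\frac1N\ln\beta(\theta)>E^*_\theta(s)$ have $\alpha\to1$.*

*Proof.* Jensen's inequality and two-point measures give $\sup_{\mathcal M_s}\int G_\theta\, d\mu=(\operatorname{cav}g_\theta)(s)$. If $\alpha$ stays below a constant $\epsilon<1$ along a subsequence, then $\Lambda\sim\ln K$ for that level, and Theorem 2 applies to the subsequence. ∎

By (3), $E^*_\theta(s)\to H_\theta(0)$ as $s\to\infty$. At finite $s$, different alternatives compete for the same states.

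**Corollary 4 (No uniformly optimal test).** *Assume (1) and $b\to\infty$. Every attainable $E$ satisfies $E(\theta)/E^*_\theta(s)\to0$ as $T(\theta)\to0$.*

*Proof.* Let $r\le T(\theta)$ maximize $rH_\theta(r)$. When $sr\le1$, put mass $sr$ at $(r,1)$ and the rest at $\lambda=\infty$. This shows that $E^*_\theta(s)\ge s\Gamma_\theta>0$.

Take $\mu$ from Theorem 2. For fixed $(\lambda,u)$, the ratio $G_\theta(\lambda,u)/\Gamma_\theta$ is zero once $T(\theta)$ is small enough. By (3) it is at most $2/\lambda$, which is $\mu$-integrable. Dominated convergence gives $E(\theta)=o(\Gamma_\theta)$. ∎

### 3.2 Binary Samples Read One at a Time

Now let $b=1$, so that the state is the only storage between samples. For $0<q<p<1$, define
$$x_p(\lambda)=-\frac1\lambda\ln\big(1-p+pe^{-\lambda}\big),\qquad g_p(\sigma)=\mathrm{kl}\big(\max\{x_p(1/\sigma),q\}\,\big\|\,q\big),$$
with $g_p(0)=0$.

**Theorem 5.** *Assume (1) and $b=1$. Let $\beta^*$ be the least type II error of an $S$-state test of level $\epsilon$ for $P=\mathrm{Bern}(p)$ against $Q=\mathrm{Bern}(q)$. Then*
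$$\lim_{N\to\infty}-\frac1N\ln\beta^*=(\operatorname{cav}g_p)(s).$$
*With $p=1/2$, the same formula holds for the two-sample alternative $(\mathrm{Bern}(q),\mathrm{Bern}(1-q))$, when the sources alternate and the null is that they share one unknown, fixed distribution.*

The proof is in Appendix D. For $S\sim s\ln N$ the limit is the same at every fixed level, so the strong converse holds here too. The proof also gives the sharp rate when the two errors count equally.

**Theorem 6.** *Let $b=1$, $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$. If $S/\ln\ln N\to\infty$ and $S=o(N)$, then the least value of $\max\{\alpha,\beta\}$ over $S$-state tests is*
$$\exp\Big\{-(1+o(1))\sqrt{\Gamma(p)NS}\Big\},\qquad \Gamma(p)=\max_{\lambda>0}\lambda\, g_p(1/\lambda).$$

The proof is in Appendix E.

## 4 Conclusion

We determined the attainable exponent functions of memory-limited one- and two-sample tests on long batches, and the optimal exponent for Bernoulli samples read one at a time. In both cases, time sharing among counters is optimal over all randomized, time-varying machines. We have not determined the exponent for bounded batches on larger alphabets. For a two-sample null that is constant across batches, Theorem 1 remains valid, but we have a matching converse only in the symmetric case of Theorem 5.

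## Appendix A. Preparatory Results

### A.1 Types

Let $e^{-c_\theta}$ be the smallest letter probability in $\theta$. Define a law $\nu$ on batches as follows. In the one-sample problem, $\nu=P^b$. In the two-sample problem, $\nu=\int F^b\,dF$ with $F$ uniform on the simplex, which makes the pooled type uniform. In both cases $\nu^K$ is a mixture of null laws, and $\nu$ is uniform on each type class.

The standard bounds on type classes [15, Ch. 11] give numbers $\gamma_b\to0$, as $b\to\infty$, with the following properties. There are at most $e^{b\gamma_b}$ batch types, and each type $\tau$ satisfies
$$\Pr\nolimits_{\rm null}[\tau]\le e^{-b(T(\tau)-\gamma_b)},\qquad \nu(\tau)\ge e^{-b(T(\tau)+\gamma_b)},$$
$$\Big|\tfrac1b\ln\Pr\nolimits_\theta[\tau]+D_\theta(\tau)\Big|\le(1+c_\theta)\gamma_b.\tag{4}$$

**Lemma 7.** *Fix $\theta$ and $r_0>0$, and let $b\to\infty$. Uniformly in $r\ge r_0$, every set $\mathcal Z$ of batches with $\nu(\mathcal Z^c)\le4e^{-br}$ has $\Pr_\theta[\mathcal Z]\ge e^{-b(H_\theta(r)+o(1))}$.*

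*Proof.* Fix $\eta\in(0,r_0)$, and let $\tau$ be a type nearest to a minimizer for $H_\theta(r-\eta)$. By (4) and uniform continuity, $\nu(\tau)\ge8e^{-br}$ for large $b$. So $\mathcal Z$ contains at least half of this type class, and $\Pr_\theta[\mathcal Z]\ge e^{-b(H_\theta(r-\eta)+o(1))}$. Since $H_\theta$ is uniformly continuous, we may let $\eta\to0$. ∎

### A.2 Counters and Time Sharing

Let $k$ be an integer-valued score. Suppose that $\lambda>0$ and $\delta$ satisfy
$$\mathbb E\,e^{b\lambda(k(Z)-\delta)}\le1\quad\text{under every null.}\tag{5}$$
A *counter of height $h$* reads $\ell$ batches and computes $C_0=0$ and
$$C_i=\max\{0,\;C_{i-1}+k(Z_i)-\lfloor i\delta\rfloor+\lfloor(i-1)\delta\rfloor\}.$$
It enters an absorbing alarm state if $C_i\ge h$, so it has $h+1$ states.

An alarm requires $\sum(k(Z_i)-\delta)\ge h-1$ over some interval. Markov's inequality and a union bound therefore give
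$$\Pr\nolimits_{\rm null}[\text{alarm}]\le\ell^2e^{-b\lambda(h-1)}.\tag{6}$$
If there is no alarm, then $\sum_{i\le\ell}k(Z_i)\le\delta\ell+h$. We let $\lambda=\infty$ denote a one-state counter that never raises an alarm.

The next lemma combines counters at the cost of their average memory.

**Lemma 8.** *Assume (1). Fix $J$ triples $(k_j,\lambda_j,\delta_j)$ that satisfy (5) for large $K$ or have $\lambda_j=\infty$, and suppose $\frac1J\sum_j\lambda_j^{-1}<s$. There are $\ell\to\infty$, $\eta_K\to0$ and, for large $K$, deterministic $S$-state tests of level $\epsilon$ such that, for every $\theta$,*
$$-\frac1N\ln\beta(\theta)\ge\frac{1-\eta_K}{J}\sum_j\zeta_j(\theta)-\eta_K .$$
*Here $\zeta_j=0$ if $\lambda_j=\infty$, and otherwise*
$$\zeta_j(\theta)=-\frac1{b\ell}\ln\Pr\nolimits_\theta\Big[\sum_{i\le\ell}k_j(Z_i)\le(\delta_j+\eta_K)\ell\Big].$$

*Proof.* Choose $\eta>0$ with $(1+\eta)\frac1J\sum\lambda_j^{-1}<s$. Put
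$$h_j=\left\lceil\frac{(1+\eta)\Lambda}{Jb\lambda_j}\right\rceil+1,\qquad \ell=\big\lceil\min\{S^2,\sqrt{SK}\}\big\rceil .$$
By (1), $S=o(K)$ and $S=O(\Lambda)$. Hence $h_j=o(\ell)$, $\ell=o(K)$ and $\ln\ell=o(\Lambda)$.

Divide the data into $r=\lfloor K/\ell\rfloor$ epochs of $\ell$ batches. The test keeps a stage $i\in\{0,\dots,J-1\}$, initially $0$. During epoch $a$ it runs a fresh copy of counter $i+a$, with indices taken modulo $J$. At the end of the epoch:

1. It increases $i$ by one if there was an alarm, and rejects permanently if $i=J$.
2. If it has not rejected, $a$ is a multiple of $S$, and $i>0$, it decreases $i$ by one.

At any time, different stages use different counters. The number of states is therefore at most $1+\sum_j(h_j+1)$, which is at most $S$ for large $K$.

*Type I error.* By (6), each epoch has conditional alarm probability at most $\rho=\ell^2e^{-(1+\eta)\Lambda/J}$. Suppose the test rejects. Consider the epochs from the last one that began in stage $0$ to the rejecting one. Let $j$ be the number of multiples of $S$ among them, excluding the final epoch. All $j$ decrements took effect, so there were $J+j$ alarms in at most $(j+1)S$ epochs. Thus, for large $K$,
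$$\alpha\le K\sum_{j\ge0}\binom{(j+1)S}{J+j}\rho^{J+j}\le2K(eS\rho)^J=\epsilon\, e^{-\eta\Lambda+o(\Lambda)}\le\epsilon .$$

*Type II error.* On acceptance there are at most $r/S$ decrements and $J+r/S$ alarms. Divide the epochs into consecutive groups of $J$. At least $r/J-1-J-2r/S=(1-o(1))r/J$ groups contain no alarm and no decrement. Each of these groups runs every counter once.

The pattern of alarms determines which counters are run. So, if $\eta_K\ge\max_jh_j/\ell$, each accepting pattern has probability at most $\exp\{-(1-o(1))\frac NJ\sum_j\zeta_j(\theta)\}$. There are at most $2^r=e^{o(N)}$ patterns. None of these error terms depends on $\theta$. ∎

### A.3 Conditioning on Acceptance

Consider a test of level $\epsilon\le\epsilon_0$ and a finite set $\Theta_0$ of alternatives. We first fix the seed.

By Markov's inequality, the seeds whose acceptance probability under $\nu^K$ is at least $(1-\epsilon)^2$ have probability at least $1-\frac1{2-\epsilon}\ge\frac{1-\epsilon_0}2$. One of them satisfies
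$$\sum_{\theta\in\Theta_0}\frac{\beta_\omega(\theta)}{\beta(\theta)}\le\frac{2|\Theta_0|}{1-\epsilon_0}.$$
At the cost of a constant factor in these type II errors, we may therefore assume that the test is deterministic and that
$$A:=-\ln\nu^K(\text{accept})\le\frac{2\epsilon}{1-\epsilon_0}.$$

Let $\mathbb P'$ be $\nu^K$ conditioned on acceptance, and let $\pi_t$ be the law of $M_t$ under $\mathbb P'$. Under $\mathbb P'$, the law of $Z_{t+1}$ given the past depends only on the state $M_t=v$. Call this law $\nu_{t,v}$. The chain rule gives
$$a_t:=\sum_v\pi_t(v)D(\nu_{t,v}\|\nu),\qquad\sum_{t=0}^{K-1}a_t=D(\mathbb P'\|\nu^K)=A.\tag{7}$$

For $\theta\in\Theta_0$, let $U_t(v)$ be the probability under $\theta$ that the test accepts when started from state $v$ at time $t$. Define its quantile function
$$\Phi_t(x)=\min\{c:\pi_t(U_t\le c)\ge x\},\qquad 0<x\le1 .$$
It is positive, because $\theta$ has full support. Moreover,
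$$\Phi_0\equiv\beta(\theta),\qquad\Phi_K\equiv1.\tag{8}$$

Under (1) we will use $L=\Lambda-\sqrt\Lambda$. Then $L\sim\Lambda$ and $Ae^L=o(K)$.

## Appendix B. Proof of Theorem 1

### B.1 Type I Error

Fix $\lambda<\infty$, $u$ and $\eta>0$. Use the score (2) with $\delta=1-u+\eta$. Then $\lambda(k-\delta)\le T-\lambda\eta$. By (4), the expectation in (5) is at most $e^{b(2\gamma_b-\lambda\eta)}$, which is at most $1$ for large $b$. So Lemma 8 applies to these counters and gives level $\epsilon$.

### B.2 Type II Error

Put $H_j=H_\theta((j+u)\lambda)$ and $\kappa=H_0-H_1\in[0,c_\theta]$. A type with score $j\ge0$ has $T(\tau)<(j+u)\lambda$. By convexity,
$$D_\theta(\tau)\ge H_j\ge H_0-\kappa j .$$
Also $H_0-\kappa(1-u)=G_\theta(\lambda,u)$. Summing (4) over sequences of $\ell$ types shows that the quantity $\zeta$ of Lemma 8 satisfies
$$\zeta(\theta)\ge G_\theta(\lambda,u)-c_\theta(\eta+\eta_K)-(2+c_\theta)\gamma_b.\tag{9}$$

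Given $\mu\in\mathcal M_s$, choose measures $\mu_i\to\mu$ weakly, each uniform on a finite list of points, with $\int\lambda^{-1}d\mu_i<s$. To obtain them, move a small fraction of $\mu$ to $\lambda=\infty$ and apply the law of large numbers.

Use Lemma 8 for $\mu_i$, with $\eta=1/i$ in (9). There are increasing $K_i$ such that, for $K\ge K_i$, the resulting test has $S$ states and level $\epsilon$, and
$$-\frac1N\ln\beta(\theta)\ge\int G_\theta\,d\mu_i-\frac{1+c_\theta}{i}\qquad\text{whenever }c_\theta\le i .$$
Using the $i$-th test for $K_i\le K<K_{i+1}$ proves the theorem. ∎

## Appendix C. Proof of Theorem 2

The states of an arbitrary test will determine two sets of points on a line, one before a batch is read and one after. We first show that any such pair is dominated by a mixture of equally spaced pairs. Write $G_H$ for the function $G$ formed from a general function $H$.

**Lemma 9.** *Let $\mathcal A\ni0$ and $\mathcal B\ni W$ be finite subsets of $[0,W]$, where $W>0$. For $0<y<W$, put*
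$$R(y)=\min\{z\in\mathcal B:z>y\}-\max\{z\in\mathcal A:z\le y\}.$$
*There is a probability measure $\mu$ with $\int\lambda^{-1}d\mu\le(|\mathcal A|+|\mathcal B|)/(2W)$ such that every convex $H$ satisfies*
$$\frac1W\int_0^WH(R(y))\,dy\le\int G_H\,d\mu .$$

*Proof.* List the disjoint union of $\mathcal A$ and $\mathcal B$ as $0=z_0\le\dots\le z_k=W$, with $\mathcal A$-points first in ties. For $1\le i\le k$, let $z_i^-$ be the last $\mathcal A$-point among $z_0,\dots,z_{i-1}$, and let $z_i^+$ be the first $\mathcal B$-point among $z_i,\dots,z_k$. On $(z_{i-1},z_i)$, the function $R$ equals $R_i=z_i^+-z_i^-$. Set $R_0=R_{k+1}=0$, and put
$$r_i=\min\{R_i,R_{i+1}\},\qquad\lambda_i=|R_{i+1}-R_i|\qquad(0\le i\le k).$$
We claim that every function $H$ satisfies
$$2\int_0^WH(R(y))\,dy=\sum_{i=0}^k\big[r_iH(r_i)+(\lambda_i-r_i)H(r_i+\lambda_i)\big].\tag{10}$$

Term $i$ is a combination of $H(R_i)$ and $H(R_{i+1})$. For $1\le i\le k$, we compute the coefficient it gives to $H(R_i)$.

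- If $z_i$ is a $\mathcal B$-point with $i<k$, then $R_i<R_{i+1}$, and the coefficient is $R_i$.
- If $i=k$, then $r_k=0$, and the coefficient is again $R_i$.
- If $z_i$ is an $\mathcal A$-point, then $R_{i+1}=z_i^+-z_i<R_i$, and the coefficient is $R_i-2R_{i+1}$.

In every case the coefficient is $R_i-2(z_i^+-z_i)$. Symmetrically, term $i-1$ gives $H(R_i)$ the coefficient $R_i-2(z_{i-1}-z_i^-)$. These add up to $2(z_i-z_{i-1})$. The coefficients of $H(R_0)$ and $H(R_{k+1})$ are zero. This proves (10).

Taking $H\equiv1$ gives $\sum\lambda_i=2W$. Terms with $\lambda_i=0$ vanish, and we discard them. If $r_i\le\lambda_i$, then term $i$ equals $\lambda_iG_H(\lambda_i,r_i/\lambda_i)$. If $r_i>\lambda_i$, then
$$r_i=\frac{\lambda_i}{r_i}\,\lambda_i+\Big(1-\frac{\lambda_i}{r_i}\Big)(r_i+\lambda_i),$$
so convexity bounds term $i$ by $\lambda_iH(\lambda_i)=\lambda_iG_H(\lambda_i,1)$. Let $\mu$ put mass $\lambda_i/(2W)$ at $(\lambda_i,\min\{1,r_i/\lambda_i\})$. Then $\int\lambda^{-1}d\mu\le(k+1)/(2W)$, as required. ∎

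*Proof of Theorem 2.* Fix a finite set $\Theta_0$ and use Section A.3, with $L=\Lambda-\sqrt\Lambda$. Since $b\to\infty$, we have $S=o(L)$.

**Step 1: the possible masses of sets of states.** Let
$$V_t=\Big\{y\in\mathbb R:\sum_{v:\ \pi_t(v)\le e^{-y}}\pi_t(v)\,e^{y}\ge1\Big\}.$$
If a set of states has $\pi_t$-mass $e^{-y}$, then $y\in V_t$. In particular, $0\in V_t$.

The sum in this definition is upper semicontinuous in $y$, and it increases between consecutive points $-\ln\pi_t(v)$. Its integral over $\mathbb R$ is at most $S$. Hence $V_t$ is a union of at most $S$ closed intervals, of total length at most $S$. It does not depend on which $\theta\in\Theta_0$ we consider.

**Step 2: one batch.** Fix $\theta\in\Theta_0$. For $0<y<L$, put
$$\Delta_t(y)=\ln\Phi_{t+1}(e^{-y})-\ln\Phi_t(e^{-y}).$$
By (8), $\sum_t\Delta_t(y)=-\ln\beta(\theta)$ for every $y$. Define
$$\mathcal S=\{v:U_t(v)\le\Phi_t(e^{-y})\},\qquad\mathcal S'=\{v:U_{t+1}(v)<\Phi_{t+1}(e^{-y})\}.$$
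Then $\pi_t(\mathcal S)\ge e^{-y}>\pi_{t+1}(\mathcal S')$.

Let $\mathcal Z_v$ be the set of batches that take state $v$ at time $t$ to a state outside $\mathcal S'$. For $v\in\mathcal S$,
$$\Phi_t(e^{-y})\ge U_t(v)\ge\Pr\nolimits_\theta[\mathcal Z_v]\,\Phi_{t+1}(e^{-y}).\tag{11}$$
Since $\pi_t(\mathcal S)>\pi_{t+1}(\mathcal S')$, some $v\in\mathcal S$ has $\mathcal Z_v\ne\emptyset$. So we always have
$$\Delta_t(y)\le c_\theta b.\tag{12}$$

Call $t$ *good* if $a_t\le e^{-L}$. By (7), all but $Ae^L=o(K)$ times are good. Suppose that $t$ is good and $y\notin V_t\cup V_{t+1}$. Let $y^-$ be the largest point of $V_t$ below $y$, and let $y^+$ be the smallest point of $V_{t+1}\cup\{L\}$ above $y$. By Step 1,
$$\pi_t(\mathcal S)\ge e^{-y^-},\qquad\pi_{t+1}(\mathcal S')\le e^{-y^+}.$$

For any law $\nu'$ and event $\mathcal E$,
$$\nu(\mathcal E)\le2\nu'(\mathcal E)+2\sum_z\big(\sqrt{\nu(z)}-\sqrt{\nu'(z)}\big)^2\le2\nu'(\mathcal E)+2D(\nu'\|\nu).$$
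Apply this with $\nu'=\nu_{t,v}$ and sum over $v$ to get
$$\sum_{v\in\mathcal S}\pi_t(v)\,\nu(\mathcal Z_v^c)\le2\pi_{t+1}(\mathcal S')+2a_t\le4e^{-y^+}.$$
Thus some $v\in\mathcal S$ has $\nu(\mathcal Z_v^c)\le4e^{-(y^+-y^-)}$. Fix $r_0>0$. Lemma 7 and (11) give, uniformly in such $t$ and $y$,
$$\frac{\Delta_t(y)}b\le H_\theta\Big(\frac{y^+-y^-}b\Big)+o(1)\qquad\text{if }y^+-y^-\ge r_0b.\tag{13}$$

**Step 3: averaging over $y$.** For each $t$, collapse the intervals to points by the map
$$\psi(y)=\tfrac1b\,\big|[0,y]\setminus(V_t\cup V_{t+1})\big|.$$
Apply Lemma 9 with
$$W=\psi(L),\qquad\mathcal A=\psi(V_t\cap[0,L]),\qquad\mathcal B=\psi(V_{t+1}\cap[0,L])\cup\{W\}.$$
Here $L-2S\le bW\le L$ and $|\mathcal A|+|\mathcal B|\le2S+1$. We obtain a measure $\mu_t\in\mathcal M_{s+o(1)}$, the same for all $\theta\in\Theta_0$.

For $y\notin V_t\cup V_{t+1}$, we have $(y^+-y^-)/b\ge R(\psi(y))$. The points $y$ of this kind with $R(\psi(y))<r_0$ have measure at most $Sbr_0$. Use (12) on these points and on $V_t\cup V_{t+1}$, and use (13) elsewhere. For good $t$, this gives
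$$\frac1{bL}\int_0^L\Delta_t(y)\,dy\le\int G_\theta\,d\mu_t+c_\theta\frac{2S+Sbr_0}{L}+o(1).$$
Use (12) at the other times and average over $t$. With $\bar\mu_K=\frac1K\sum_t\mu_t$, we get
$$-\frac1N\ln\beta(\theta)\le\int G_\theta\,d\bar\mu_K+c_\theta sr_0+o(1).$$

**Step 4: a single measure.** Each $\mathcal M_s$ is weakly compact, by Markov's inequality and lower semicontinuity. Along a subsequence, $\bar\mu_K$ converges to some $\mu\in\mathcal M_s$. Letting $r_0\to0$ gives $E(\theta)\le\int G_\theta\,d\mu$ for all $\theta\in\Theta_0$.

Since $\Theta_0$ was arbitrary, the closed sets $\{\mu\in\mathcal M_s:\int G_\theta\, d\mu\ge E(\theta)\}$ have the finite intersection property. By compactness they have a common point. ∎

## Appendix D. Proof of Theorem 5

### D.1 Achievability

Take $k(Z)=1-Z$ and $\delta=1-x_p(\lambda)$. Then (5) holds with equality. Chernoff's bound gives $\zeta\ge g_p(1/\lambda)-o(1)$ in Lemma 8. So every average $\frac1J\sum_jg_p(\sigma_j)$ with $\frac1J\sum_j\sigma_j<s$ is attained. The supremum of these averages is $(\operatorname{cav}g_p)(s)$.

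### D.2 Converse

Use Section A.3 with an arbitrary $L>0$. Give $(0,1]$ the weight $dx/(x+e^{-L})$, whose total is $L_1=\ln(1+e^L)$. Define
$$\Psi_t=\int_0^1\frac{\ln\Phi_t(x)}{x+e^{-L}}\,dx .$$
By (8), $\Psi_N-\Psi_0=L_1\ln(1/\beta)$.

Arrange the states of positive $\pi_t$-mass along $(0,1]$, in increasing order of $U_t$. State $v$ occupies an interval of length $\pi_t(v)$ and of weight $\lambda_v$. These weights satisfy
$$\sum_v\lambda_v=L_1,\qquad\lambda_v\le e^L\pi_t(v).$$

Write $p_v=\nu_{t,v}(1)$. Let $U^1$ and $U^0$ be the values of $U_{t+1}$ at the two successors of $v$. Split the interval of $v$ in the proportions $p_v$ and $1-p_v$, label the parts $U^1$ and $U^0$, and put the larger label on the right.

The resulting function on $(0,1]$ has increasing rearrangement $\Phi_{t+1}$. Since the weight is decreasing, this rearrangement can only lower the weighted integral of the logarithm. Hence
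$$\Psi_{t+1}-\Psi_t\le\sum_v\lambda_vB_v(x_v),$$
where $x_v$ is the fraction of the weight $\lambda_v$ that is labelled $U^1$, and
$$B_v(x)=x\ln U^1+(1-x)\ln U^0-\ln\big(qU^1+(1-q)U^0\big).$$
A zero label occurs only on an empty part, and we set $0\ln0=0$. Jensen's inequality gives $B_v(x)\le\mathrm{kl}(x\|q)\le c_\theta$ for all $x\in[0,1]$.

Fix $0<\xi<\min\{p-q,1-p\}$. There are three cases.

- Suppose $|p_v-p|\le\xi$ and $U^1\ge U^0$. The right part has weight $-\ln(1-p_v+p_ve^{-\lambda_v})$, so $x_v=x_{p_v}(\lambda_v)\le x_{p+\xi}(\lambda_v)$. Since $B_v$ is nondecreasing, $B_v(x_v)\le g_{p+\xi}(1/\lambda_v)$.
- Suppose $|p_v-p|\le\xi$ and $U^1<U^0$. The part labelled $U^1$ is on the left, so $x_v\ge p_v\ge q$. Since $B_v$ is decreasing, $B_v(x_v)\le B_v(q)\le0$.
- Suppose $|p_v-p|>\xi$. Pinsker's inequality gives $B_v(x_v)\le c_\theta\,\mathrm{kl}(p_v\|p)/(2\xi^2)$.

There are at most $S$ states, so Jensen's inequality gives
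$$\sum_v\lambda_v\,g_{p+\xi}(1/\lambda_v)\le L_1(\operatorname{cav}g_{p+\xi})(S/L_1).$$
Sum over $t$, use (7), and restore the constant lost in fixing the seed. Every $S$-state test of level $\epsilon\le\epsilon_0$ thus satisfies
$$\ln\frac1\beta\le N(\operatorname{cav}g_{p+\xi})\Big(\frac S{L_1}\Big)+\frac{C\epsilon e^L}{\xi^2L_1}+C,\tag{14}$$
where $C$ depends only on $q$ and $\epsilon_0$.

Take $L=\Lambda-\sqrt\Lambda$. Then $S/L_1\to s$, and the last two terms are $o(N)$. Finally, $0\le\partial x_p(\lambda)/\partial p\le1/(1-p)$. So $g_{p+\xi}\to g_p$ uniformly as $\xi\to0$, and the same holds for their concave majorants. This proves the one-sample statement.

### D.3 The Two-Sample Statement

Flip every bit of the second source. The alternative becomes i.i.d. $\mathrm{Bern}(q)$, and the null contains i.i.d. $\mathrm{Bern}(1/2)$. The converse therefore applies with $p=1/2$.

Under a null $\mathrm{Bern}(f)$, any two consecutive bits $Z,Z'$ satisfy
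$$\mathbb E\,e^{-\lambda(Z+Z')}=(1-f+fe^{-\lambda})\big(f+(1-f)e^{-\lambda}\big)\le\Big(\frac{1+e^{-\lambda}}2\Big)^2 .$$
An interval has at most one unpaired bit, so (6) holds with an extra factor $e^\lambda$. A constant factor does not affect the proof of Lemma 8. ∎

## Appendix E. Proof of Theorem 6

For the converse, suppose that $\alpha,\beta\le e^{-t}$ with $t\ge1$. Apply (14) with $\epsilon=e^{-t}$, $\epsilon_0=1/e$ and $L=t$. Since $(\operatorname{cav}g_{p+\xi})(\sigma)\le\Gamma(p+\xi)\sigma$, we obtain
$$t\le\frac{\Gamma(p+\xi)NS}{t}+O_\xi(1).$$
As $\xi\to0$, the functions $\lambda\mapsto g_{p+\xi}(1/\lambda)$ converge uniformly and vanish outside a common bounded interval. Hence $\Gamma(p+\xi)\to\Gamma(p)$, and $t\le(1+o(1))t^*$, where $t^*=\sqrt{\Gamma(p)NS}$.

For achievability, let $\lambda$ attain $\Gamma(p)$, and put $r=\lceil t^*/(\lambda S)\rceil$. Then $r\to\infty$. Use the counter of Section D.1 with height $S-3$, on epochs of length $\ell$. The assumptions on $S$ let us choose $\ell$ so that
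$$\frac{\ell}{\max\{S,\ln N\}}\to\infty,\qquad\ln\ell=o(S),\qquad r\ell=o(N).$$

Divide the epochs into groups of $r$, and reject if every epoch of some group raises an alarm. This needs two more states, one for rejection and one to record a missed alarm in the current group. The total is $S$.

By (6),
$$\alpha\le N\exp\{-(1-o(1))r\lambda S\}=e^{-(1-o(1))t^*}.$$
Under $Q$, a group misses an alarm with probability at most $r\exp\{-\ell(g_p(1/\lambda)-o(1))\}$, and $\ln r=o(\ell)$. There are $(1-o(1))N/(r\ell)$ independent groups, so
$$\ln\frac1\beta\ge(1-o(1))\frac{Ng_p(1/\lambda)}{r}=(1-o(1))\,t^*.\qquad∎$$
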